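\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\let\sm\smallsetminus
\newcommand\eqdef{\stackrel{\textrm{def}}{=}}
\newcommand\E{\mathbb E\,}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\bb{\mathbf b}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Polynomial Gap between Submodular Functions and Sums of
Matroid Rank Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Let $N$ be a set of $n$ elements. We construct a polymatroid on $N$, with
the same value on all singletons, that no non-negative combination of
matroid rank functions approximates within a factor smaller than $n^c/5$,
where $c=1/50000$. The same bound holds against arbitrary sums of monotone
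gross substitutes functions. The earlier lower bounds we know of are a
constant for sums of matroid rank functions, and
$\Omega(\log n/\log\log n)$ for a single gross substitutes function. We also
consider an approximate version of Csirmaz's singleton ratio problem. For
every fixed $\alpha>1$ and large $n$, the least singleton ratio that the
summands must be allowed in order to approximate every polymatroid within
$\alpha$ lies between two positive powers of $n$. The optimal exponents are
not determined.
\end{abstract}

\section{Introduction}

The monotone submodular functions on an $n$-element set that vanish on the
empty set, called \emph{polymatroids}, form a polyhedral cone. Edmonds
\cite{edmonds} pointed out how difficult it is to describe its extremal
rays. The best known ones are the rank functions of connected matroids
\cite{nguyen}, which take only the values $0$ and $1$ on singletons.
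Matroids, however, account for a vanishing fraction of the rays
\cite{manyrays}, and other rays can be much less balanced. Csirmaz
\cite{csirmaz} introduced a quantity $\lambda_n$ which equals the largest
ratio of two non-zero singleton values of an extremal polymatroid. He proved
$\Omega(n/\log n)\le\lambda_n<2^{2^n}$ and conjectured at least exponential
growth. His motivation included the decomposition of submodular functions
into simpler ones in optimization, economics, and machine learning.

In these areas an approximate decomposition is often enough. Say that $g$
\emph{approximates $f$ within $\alpha$} if $f(A)\le g(A)\le\alpha f(A)$ for
all sets $A$. Are the complicated rays still needed when such an error is
allowed? In particular, do matroids generate the whole cone up to a constant,
or at least up to a polylogarithmic factor?

The quality of approximation by sums of matroid rank functions is the first
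open problem of Devanur, Dughmi, Schwartz, Sharma and Singh
\cite[Section~5]{devanur}. They note that the factor is at least some
constant larger than $1$, while an upper bound $O(\sqrt n\log n)$ follows
from \cite{ghim}. Dobzinski, Feige and Feldman \cite{dff} studied the
parallel question for \emph{gross substitutes} functions, a class that
contains all matroid rank functions but is not contained in their conic hull
\cite{balkanski}. They found a polymatroid that no single gross substitutes
function approximates within $o(\log n/\log\log n)$, and proved
polylogarithmic upper bounds for special classes of polymatroids. The known
polynomial lower bounds for coverage functions and for short descriptions
\cite{balcan,devanur} do not help here, as their hard instances are
themselves matroids.

We show that in both problems the worst-case factor is a power of $n$. By
Theorem \ref{thm:main}, there is an explicit linear polymatroid that no sum
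of gross substitutes polymatroids approximates within a factor smaller than
$n^c/5$, where $c=1/50000$. The number of summands is not restricted. In
Theorem \ref{thm:ratio} we turn to the singleton ratio itself, and prove that
for any fixed factor $\alpha>1$ the approximate analogue of $\lambda_n$ is
$n^{\Theta(1)}$, with exponents depending on $\alpha$. These results have the
following consequences.
\begin{enumerate}
\item \emph{Polyhedral Combinatorics.} Integer polymatroids with singleton
values at most $k$ generate the polymatroid cone up to any fixed factor
$\alpha>1$ when $k$ is a large enough power of $n$. They fail to do so when
$k$ is a small enough power of $n$. In particular, any superpolynomial growth
of $\lambda_n$ disappears once a fixed relative error is allowed.

\item \emph{Optimization and Economics.} Sums of matroid rank functions admit
special rounding methods and truthful auctions \cite{ccpv,dry}, and gross
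substitutes guarantee the existence of market equilibria \cite{kelso}.
Replacing a general submodular valuation by one from these classes must, in
the worst case, distort some values by a polynomial factor.

\item \emph{Learning and Information Theory.} Our example is the entropy
function of $n$ random variables. Thus a model that outputs non-negative
combinations of coverage functions, weighted matroid rank functions, or
monotone gross substitutes functions cannot approximate all entropy functions
within $n^{o(1)}$, whatever its size.
\end{enumerate}

All singleton values of the example are equal. This should be compared with a
passing remark in \cite[Section~5]{devanur}, which bounds the approximation
factor by the order of the singleton ratio of $f$. Such a bound is valid when
$f$ is integer valued and its least non-zero singleton value is $1$, see
(\ref{eq:induced}). Theorem \ref{thm:main} shows that it fails in general.

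Section \ref{sec:background} collects the notation and the few facts we need.
The theorems are stated and proved in Section \ref{sec:main}. Section
\ref{sec:conclusion} discusses the method and what it leaves open.

\section{Background}\label{sec:background}

We write $[t]=\{1,\dots,t\}$, and abbreviate $A\cup B$ as $AB$ and $\{a\}$ as
$a$. A \emph{polymatroid} on the finite set $N$ is a monotone submodular
function $f:2^N\to\mathbb R$ with $f(\emptyset)=0$. Inequalities between set
functions are meant pointwise. The value of $f$ on an indexed family of
elements, in which repetitions may occur, is its value on the set of members
of the family. The quantities
\begin{align*}
  f(A\mid U)   &\eqdef f(AU)-f(U),\\
  f(A,B\mid U) &\eqdef f(AU)+f(BU)-f(ABU)-f(U)
\end{align*}
are non-negative, and the first one is non-increasing in $U$. We write
$f(A,B)$ for $f(A,B\mid\emptyset)$; it is at most $\min\{f(A),f(B)\}$. The
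chain rule is the identity $f(A,UB)=f(A,U)+f(A,B\mid U)$. Every polymatroid
satisfies
\begin{align}
  f(A) &\le f(U)+\sum_{a\in A} f(a\mid U), \label{eq:span}\\
  f(a\mid U) &\le f(a\mid R)+f(a\mid C)+f(R,C\mid U). \label{eq:two}
\end{align}
To see (\ref{eq:two}), rearrange $f(aU)+f(RCU)\le f(aRU)+f(aCU)$, and use
$f(a\mid RU)\le f(a\mid R)$ and $f(a\mid CU)\le f(a\mid C)$.

For $X\subseteq N$ the polymatroid $A\mapsto f(A\sm X)$ is denoted by
$f\sm X$. It is non-increasing in $X$, and subadditivity gives
\begin{equation}\label{eq:del}
   f\sm(X\cap Y)\le (f\sm X)+(f\sm Y).
\end{equation}
The truncation $\min\{f,w\}$ by a constant $w\ge0$ is also a polymatroid.

A polymatroid is \emph{linear} over a field if there are subspaces $V_a$ of a
vector space such that $f(A)=\dim\sum_{a\in A}V_a$. Over the two-element
field such an $f$ is an entropy function: restrict a uniformly random linear
functional to each $V_a$. A \emph{$k$-polymatroid} is an integer valued
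polymatroid whose singleton values are at most $k$; the $1$-polymatroids are
the matroid rank functions. If $h$ is a $k$-polymatroid with $k\ge1$, then
$r(A)=\min_{T\subseteq A}\,(h(T)+|A\sm T|)$ is a matroid rank function
\cite{edmonds}. As $h(A)\le h(T)+k|A\sm T|$, we have
\begin{equation}\label{eq:induced}
    r\le h\le k\,r.
\end{equation}

Given a polymatroid $v$ and prices $p\in\mathbb R^N_{\ge0}$, write
$p(T)=\sum_{a\in T}p_a$, and call $T\subseteq N$ \emph{optimal} if it
maximizes $v(T)-p(T)$. The polymatroid $v$ is \emph{gross substitutes}
\cite{kelso} if, whenever $T$ is optimal and some prices are raised, there is
an optimal set at the new prices that contains all elements of $T$ whose
price did not change. In this paper such functions are always monotone and
vanish on the empty set. Elements can be excluded from all optimal sets by
giving them a prohibitive price, so the property is inherited by
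restrictions. Non-negative multiples of matroid rank functions are gross
substitutes, see \cite{survey}. We use the property only through the
following known fact, cf.\ \cite{ausubel}.

\begin{lemma}\label{lemma:surplus}
If $v$ is gross substitutes and $p\ge 0$, then
$$
    u(A)\eqdef\max_{T\subseteq A}\,\big(v(T)-p(T)\big)
$$
is a polymatroid, and $u(A)\le v(A)\le u(A)+p(A)$.
\end{lemma}
\begin{proof}
Only submodularity needs a proof. Let $A\subseteq B$, $a\notin B$, and
$0\le\delta<u(a\mid B)$. Raise the price of $a$ by $\delta$, and make the
prices outside $aB$ prohibitive. Then every optimal set contains $a$. If the
prices in $B\sm A$ are made prohibitive as well, some optimal set still
contains $a$, whence $u(aA)-\delta\ge u(A)$. Therefore
$u(a\mid A)\ge u(a\mid B)$.
\end{proof}

Our prices will be $p_a=\beta v(a)$ with $0<\beta<1$. When $v$ is a multiple
of a matroid rank function, this simply gives $u=(1-\beta)v$.

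Both lower bounds start from the following two families of subsets of $[3]$:
$$
    \cA=\{1,\,2,\,3,\,123\}, \qquad \cB=\{12,\,13,\,23\}.
$$
A subset of $[3]$ with $0,1,2,3$ elements meets $0,2,3,4$ members of $\cA$
and $0,2,3,3$ members of $\cB$, respectively. Thus
\begin{equation}\label{eq:hit}
 \mbox{no subset of $[3]$ meets more members of $\cB$ than of $\cA$.}
\end{equation}
In contrast, the rank function $\min\{|J|,2\}$ sums to $6$ over $\cB$, and
only to $5$ over $\cA$.

\section{Main Results}\label{sec:main}

The first theorem concerns approximation by matroids and gross substitutes.
Throughout, $c=1/50000$.

\begin{theorem}\label{thm:main}
For every $n$ and every field there is a linear polymatroid $f$ on $n$
elements, with the same positive value on all singletons, that has the
following property. If a sum of gross substitutes polymatroids approximates
$f$ within $\alpha$, then $\alpha\ge n^c/5$. In particular, this holds for
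non-negative combinations of matroid rank functions.
\end{theorem}

Applying (\ref{eq:induced}) to each summand gives the following.

\begin{corollary}\label{cor:k}
If a non-negative combination of $k$-polymatroids approximates this $f$
within $\alpha$, then $\alpha k\ge n^c/5$.
\end{corollary}

In the second theorem the summands need not be multiples of integer valued
functions; only the ratios of their singleton values are restricted.

\begin{definition}
The \emph{singleton ratio} of a non-zero polymatroid $g$ is the maximum of
$g(b)/g(a)$ over all elements $a,b$ with $g(a)>0$. For $\alpha\ge1$ let
$\lambda_n(\alpha)$ be the infimum of those $W$ for which every polymatroid
on $n$ elements is approximated within $\alpha$ by a finite sum of
polymatroids of singleton ratio at most $W$.
\end{definition}

Every polymatroid is a sum of extremal ones, and these have only trivial
decompositions. So $\lambda_n(1)$ is the largest singleton ratio of an
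extremal polymatroid, which is $\lambda_n$ by the proof of
\cite[Theorem~1]{csirmaz}.

\begin{theorem}\label{thm:ratio}
\textup{(i)} Let $n\ge2$ and $0<\varepsilon\le1$. Every polymatroid on $n$
elements is approximated within $1+\varepsilon$ by a non-negative combination
of $k$-polymatroids with $k\le n^{22/\varepsilon}$. In particular,
$\lambda_n(1+\varepsilon)\le n^{22/\varepsilon}$.

\textup{(ii)} For every $\alpha\ge1$ there is a $c_\alpha>0$ such that
$\lambda_n(\alpha)\ge n^{c_\alpha}$ for all large enough $n$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We find a linear inequality that holds for every gross substitutes
polymatroid, and hence for their sums, but fails by a polynomial factor for a
linear polymatroid. Fix an integer $m\ge1$, and put
$$
   t=2^{400},\quad s=64t,\quad d=256s^2=2^{820},\quad
   \beta=0.96^m,\quad \theta=9^{-m}.
$$
Let $\Omega=[d]^3$. The ground set is $N=\Omega^m$, which has $2^{2460m}$
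elements. The inequality compares the values taken on the following random
families.

\begin{definition}
Let $J\subseteq[3]$. A \emph{$J$-sunflower of length $\ell$} is a random
sequence of $\ell$ points of $\Omega$. For $j\notin J$ the $j$-th coordinates
of all points are equal to one uniform element of $[d]$. For $j\in J$ each
point gets its own uniform $j$-th coordinate. All these choices are
independent.

A \emph{type} is a sequence $\tau=(J_1,\dots,J_m)$ of members of
$\cA\cup\cB$. The \emph{box} $P_\tau$ is the Cartesian product of $m$
independent sunflowers. The $l$-th one is a $J_l$-sunflower, whose length is
$s$ if $J_l\in\cA$, and $s^2$ if $J_l\in\cB$.

For $\tau\in\cA^m$ the \emph{thin box} $Q_\tau$ is obtained by forming the
same product with all lengths equal to $t$, and keeping each index in $[t]^m$
independently with probability $\theta$.
\end{definition}

The points of a sunflower are exchangeable, and given the first one, the
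others are independent and identically distributed. A box is an indexed family
of elements of $N$, each of them uniformly distributed; $|P_\tau|$ denotes
the number of its indices. For a polymatroid $g$ on $N$ and $X\subseteq N$
define
$$
  \rho_\tau(g)=\frac{\E g(P_\tau)}{|P_\tau|},\qquad
  \pi_\tau(g)=\frac{\E g(Q_\tau)}{\theta t^m},\qquad
  \mu_g(X)=\frac1{|N|}\sum_{a\in X}g(a).
$$
These are linear functions of $g$ with non-negative coefficients. We will
prove two properties.
\begin{itemize}
\item[(a)] Every gross substitutes polymatroid $v$ on $N$ satisfies
\begin{equation}\label{eq:key}
  \sum_{\tau\in\cB^m}\rho_\tau(v)\le 3^{m+1}\beta\,\mu_v(N)
      +\beta^{-2}\sum_{\tau\in\cA^m}\pi_\tau(v).
\end{equation}
\item[(b)] Over every field there is a linear polymatroid $f$ on $N$ with
$f(a)=2^m$ for all $a\in N$, and
$$
  \sum_{\tau\in\cB^m}\rho_\tau(f)\ge 6^m\Big(\frac{255}{256}\Big)^m,\qquad
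  \sum_{\tau\in\cA^m}\pi_\tau(f)\le 6^m\beta^3 .
$$
\end{itemize}
Suppose $g$ is a sum of gross substitutes polymatroids and
$f\le g\le\alpha f$. By linearity $g$ satisfies (\ref{eq:key}), so (b) gives
$6^m(255/256)^m\le 4\alpha\beta\,6^m$. Since $255/(256\cdot0.96)>2^{1/20}$,
it follows that $\alpha\ge 2^{m/20}/4$.

For an arbitrary $n$ take $m=\lfloor(\log_2n)/2460\rfloor$. If $m=0$, then
$n^c/5<1$ and the free matroid will do. Otherwise extend $f$ to $n$ elements
by repeating one of its subspaces. An approximation of the extension
restricts to an approximation of $f$, hence
$$
    \alpha\ge 2^{m/20}/4\ge 2^{-1/20}\,n^{1/49200}/4\ge n^c/5 .
$$
It remains to prove (a) and (b).

\medskip

The idea behind (a) is the following. If a matroid has small rank on a thin
box, then deleting a few exceptional elements from $N$ makes its rank
negligible on the corresponding box. Negligible rank passes from the types in
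$\cA$ to the types in $\cB$, one position at a time, and by (\ref{eq:hit})
the total size of the exceptional sets does not grow meanwhile.

We start with the passage between types, which is valid for all polymatroids.
It uses the familiar device of conditioning on random samples to make a
mutual information small, see \cite{montanari,raghavendra}. For a polymatroid
$h$ on $\Omega$, let $\sigma(J,\ell)$ be the expected value of $h$ on a
$J$-sunflower of length $\ell$, divided by $\ell$.

\begin{lemma}\label{lemma:join}
If $J\subseteq J_1\cup J_2$, then
$\sigma(J,s^2)\le2\sigma(J_1,s)+2\sigma(J_2,s)$.
\end{lemma}
\begin{proof}
Write $\sigma_i=\sigma(J_i,s)$. Let $x\in\Omega$ be uniform, and let $z$ be
its restriction to the coordinates outside $J_1\cup J_2$. Using fresh random
coordinates, choose $s-1$ points $R$ that complete $x$ to a $J_1$-sunflower,
and $s-1$ points $C$ that complete $x$ to a $J_2$-sunflower. The value of $h$
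on a sequence is at least the sum of the conditional values of each point
given all the others. Thus exchangeability gives
$$
    \E h(x\mid R)\le\sigma_1, \qquad \E h(x\mid C)\le\sigma_2 .
$$
Apart from $z$, the sequence $R$ uses only the coordinates of $x$ in
$J_2\sm J_1$, and $C$ uses only those in $J_1\sm J_2$. So $R$ and $C$ are
independent given $z$.

Given $z$, draw $C_1,\dots,C_s$ from the conditional distribution of $C$,
independently of each other and of $(x,R,C)$. Put $U_j=C_1\cdots C_j$, with
$U_0=\emptyset$. The triples $(R,C,U_j)$ and $(R,C_{j+1},U_j)$ have the same
distribution. By the chain rule,
$$
   \sum_{j=0}^{s-1}\E h(R,C\mid U_j)=\E h(R,U_s)\le\E h(R)\le s\sigma_1 .
$$
Fix $j<s$ for which the summand is at most $\sigma_1$, and let $U=U_j$.
Subadditivity and (\ref{eq:two}) give
$$
    \E h(U)\le s^2\sigma_2, \qquad \E h(x\mid U)\le2\sigma_1+\sigma_2 .
$$
Since $J\subseteq J_1\cup J_2$, the points of a $J$-sunflower agree outside
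$J_1\cup J_2$. Draw one of length $s^2$ for which this common part is $z$,
independently of $U$ given $z$. For each of its points $y$, the pair $(y,U)$
has the same distribution as $(x,U)$. By (\ref{eq:span}) we get
$\sigma(J,s^2)\le\sigma_2+(2\sigma_1+\sigma_2)$.
\end{proof}

Fix a type $\tau$ and a position $l$, and let $\tau[J]$ be the type obtained
by replacing the $l$-th entry of $\tau$ with $J$. Let $g$ be a polymatroid on
$N$. Fix the sunflowers in the other $m-1$ positions, and let $Y$ be their
product. Then $S\mapsto g(S\times Y)$, with $S$ placed in position $l$, is a
polymatroid on $\Omega$. Apply Lemma \ref{lemma:join} to it and average over
$Y$. For each $ij\in\cB$ we obtain
\begin{equation}\label{eq:step}
\begin{aligned}
  \rho_{\tau[ij]}(g)&\le 2\rho_{\tau[i]}(g)+2\rho_{\tau[j]}(g),\\
  \rho_{\tau[ij]}(g)&\le 4\rho_{\tau[123]}(g).
\end{aligned}
\end{equation}

Now let $v$ be a gross substitutes polymatroid on $N$. Write $\mu=\mu_v$, and
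let $u$ be the polymatroid of Lemma \ref{lemma:surplus} for the prices
$p_a=\beta v(a)$. The next lemma provides the exceptional sets. Its first
half is a weighted form of the standard sampling argument for matroids, cf.\
\cite{karger}.

\begin{lemma}\label{lemma:prune}
For every $\tau\in\cA^m$ there is a set $X_\tau\subseteq N$ such that
$$
    \mu(X_\tau)\le\beta^{-2}\pi_\tau(v) \quad\mbox{ and }\quad
    \rho_\tau(u\sm X_\tau)\le2\theta\mu(N).
$$
\end{lemma}
\begin{proof}
In a family $(a^i)_{i\in I}$ with set of members $A$, call the index $i$
\emph{essential} if $u(a^i\mid\{a^j:j\ne i\})>0$. Let $T\subseteq A$ attain
the maximum that defines $u(A)$. The members at essential indices are
distinct, and they all belong to $T$. As $v(T)-p(T)\ge0$, we have
\begin{equation}\label{eq:essential}
    \beta\sum_{i\text{ essential}}v(a^i)\le p(T)\le v(T)\le v(A).
\end{equation}

Let $o=(1,\dots,1)$. Denote by $q(a)$ the probability that $o$ is essential
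in $Q_\tau$, given that $o$ is kept and its member is $a$. All $t^m$ indices
play the same role, so taking expectations in (\ref{eq:essential}) gives
$$
    \frac\beta{|N|}\sum_{a\in N}v(a)q(a)\le\pi_\tau(v).
$$
Hence $X_\tau=\{a:q(a)>\beta\}$ satisfies the first claim.

For the second one, consider the box $P_\tau=(a^i)_{i\in[s]^m}$. Mark each
index independently with probability $\theta$, and let $Z$ be the set of
members at the marked indices. By (\ref{eq:span}),
\begin{equation}\label{eq:marked}
   (u\sm X_\tau)(P_\tau)\le u(Z)+\sum_{i:\,a^i\notin X_\tau}u(a^i\mid Z).
\end{equation}
Since $u\le v$, we have $\E u(Z)\le\theta s^m\mu(N)$. By symmetry it is
enough to estimate the contribution of $i=o$ to the sum.

As $s=64t$, there are disjoint $(t-1)$-element subsets $I_1,\dots,I_{64}$ of
$\{2,\dots,s\}$. Any two of the index sets $(\{1\}\cup I_j)^m$ have only $o$
in common. Let $Z_j\subseteq Z$ be the set of members at the marked indices
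of the $j$-th index set, other than $o$. Condition on $a^o=a$. Then
$Z_1,\dots,Z_{64}$ are independent, because they are determined by disjoint
sets of the remaining sunflower points and by disjoint sets of marks. Each of
them has the same conditional distribution as the set of members of $Q_\tau$
at indices other than $o$. So $u(a\mid Z_j)>0$ has probability $q(a)$.

If $u(a\mid Z)>0$, then $u(a\mid Z_j)>0$ for all $j$. For $a\notin X_\tau$
this has probability at most $\beta^{64}\le\theta$, since $0.96^{64}<1/9$.
Also $u(a\mid Z)\le v(a)$. Consequently each index contributes at most
$\theta\mu(N)$ to the expectation of the sum in (\ref{eq:marked}). Dividing
by $s^m$ proves the lemma.
\end{proof}

\begin{proof}[Proof of property \textup{(a)}]
For $0\le l\le m$ let $\mathcal T_l=\cB^l\times\cA^{m-l}$. By induction on
$l$ we define sets $X_\tau\subseteq N$ for $\tau\in\mathcal T_l$ so that
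\begin{align}
  \sum_{\tau\in\mathcal T_l}\mu(X_\tau)
       &\le\beta^{-2}\sum_{\tau\in\cA^m}\pi_\tau(v), \label{eq:ind1}\\
  \rho_\tau(u\sm X_\tau)&\le 8^l\cdot2\theta\mu(N)
       \quad\mbox{ for all }\tau\in\mathcal T_l. \label{eq:ind2}
\end{align}
Lemma \ref{lemma:prune} gives the case $l=0$. To pass from $l-1$ to $l$, fix
the entries of the type in all positions except the $l$-th, and abbreviate
$X_{\tau[J]}$ and $\rho_{\tau[J]}$ as $X_J$ and $\rho_J$. The sets $X_J$ have
been defined for $J\in\cA$. For $ij\in\cB$ put
$$
     X_{ij}=(X_i\cup X_j)\cap X_{123}.
$$
An element outside $X_{123}$ belongs to none of the three new sets. For an
element $a\in X_{123}$ apply (\ref{eq:hit}) to $\{i\in[3]:a\in X_i\}$. In
both cases the element belongs to at most as many of $X_{12},X_{13},X_{23}$
as of $X_1,X_2,X_3,X_{123}$. Therefore the left hand side of (\ref{eq:ind1})
does not increase. By (\ref{eq:del}) and (\ref{eq:step}),
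\begin{align*}
 \rho_{ij}(u\sm X_{ij})
   &\le\rho_{ij}\big(u\sm(X_i\cup X_j)\big)+\rho_{ij}(u\sm X_{123})\\
   &\le2\rho_i(u\sm X_i)+2\rho_j(u\sm X_j)+4\rho_{123}(u\sm X_{123}),
\end{align*}
which proves (\ref{eq:ind2}) and completes the induction.

Let $\tau\in\cB^m$. Lemma \ref{lemma:surplus} and subadditivity give, for
every $A\subseteq N$,
$$
  v(A)\le\beta\sum_{a\in A}v(a)+u(A\sm X_\tau)+\sum_{a\in A\cap X_\tau}v(a).
$$
The members of $P_\tau$ are uniform in $N$, and $8^m\theta\le\beta$. Thus
(\ref{eq:ind2}) yields $\rho_\tau(v)\le3\beta\mu(N)+\mu(X_\tau)$. Summing
over the $3^m$ types and using (\ref{eq:ind1}), we get (\ref{eq:key}).
\end{proof}

\begin{proof}[Proof of property \textup{(b)}]
Take a vector space with basis $\bb_{j,y}$, where $j\in[3]$ and $y\in[d]$.
Let $V$ be the two-dimensional space of scalar triples
$\xi=(\xi_1,\xi_2,\xi_3)$ with zero sum. For $x\in\Omega$ define the
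injective linear map
$$
    \phi_x(\xi)=\xi_1\bb_{1,x_1}+\xi_2\bb_{2,x_2}+\xi_3\bb_{3,x_3},
    \qquad \xi\in V.
$$
If $x$ is viewed as a triangle of the complete tripartite graph, then
$\phi_x(V)$ is the span of its three edge vectors. To the element
$a=(a_1,\dots,a_m)$ of $N$ assign the subspace
$$
     V_a=\phi_{a_1}(V)\otimes\cdots\otimes\phi_{a_m}(V),
$$
and let $f(A)=\dim\sum_{a\in A}V_a$. Clearly $f(a)=2^m$.

Consider a $12$-sunflower of length $s^2$. The space $\phi_x(V)$ is spanned
by $\bb_{1,x_1}-\bb_{3,x_3}$ and $\bb_{2,x_2}-\bb_{3,x_3}$, and $x_3$ is the
same for all points of the sunflower. So the dimension of the sum of these
spaces is the number of distinct first coordinates plus the number of
distinct second coordinates. A coordinate repeats an earlier one with
probability at most $s^2/d=1/256$, thus the expected dimension is at least
$2s^2\cdot255/256$. The same holds for $13$ and $23$. The span of a box is
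the tensor product of the spans of its sunflowers, and these are independent.
Hence $\rho_\tau(f)\ge(2\cdot255/256)^m$ for each $\tau\in\cB^m$, which gives
the first estimate.

For $J\in\cA$ let $K_J=\{\xi\in V:\xi_j=0\mbox{ for all }j\in J\}$, and fix a
complement $M_J$ of $K_J$ in $V$. Both spaces have dimension $1$ when $J$ is
a singleton, while $K_{123}=0$ and $M_{123}=V$. The space $\phi_x(K_J)$ is
the same for all points $x$ of a $J$-sunflower.

Fix $\tau=(J_1,\dots,J_m)\in\cA^m$. For $I\subseteq[m]$ let $V_a^I$ be the
tensor product whose $l$-th factor is $\phi_{a_l}(K_{J_l})$ for $l\in I$, and
$\phi_{a_l}(M_{J_l})$ for $l\notin I$. Then $V_a=\sum_IV_a^I$. As $a$ runs
over $Q_\tau$, the number of different spaces $V_a^I$ is at most the number
of kept indices, and also at most $t^{m-|I|}$. Its expectation is therefore
at most
$$
  \min\{\theta t^m,\,t^{m-|I|}\}
     \le(\theta t^m)^{99/100}\,(t^{m-|I|})^{1/100}
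     =\theta t^m\cdot9^{m/100}\cdot16^{-|I|}.
$$
Multiply by $\dim V_a^I$ and sum over $I$ to get
$$
   \pi_\tau(f)\le9^{m/100}\prod_{l=1}^m
        \Big(\dim M_{J_l}+\frac{\dim K_{J_l}}{16}\Big).
$$
Over $J\in\cA$ the dimensions of $M_J$ sum to $5$, and those of $K_J$ sum to
$3$. Since $9^{1/100}<1.023$ and $6\cdot0.96^3>5.308$,
$$
   \sum_{\tau\in\cA^m}\pi_\tau(f)\le\big(1.023\cdot(5+3/16)\big)^m
      \le5.307^m\le6^m\beta^3 .
$$
This is the second estimate, and the proof of Theorem \ref{thm:main} is
complete.
\end{proof}
\let\qed\relax\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}\textup{(i)}]
We first split the polymatroid $f$ according to the size of its singletons,
and then round the pieces. Let $W=(8n)^{4/\varepsilon}$. For $z>0$ put
$$
   N_z=\{a:f(a)\ge z\},\qquad f_z(A)=\min\{f(A\cap N_z),\,Wz\}.
$$
The singleton values of the polymatroid $f_z$ lie between $z$ and $Wz$ on
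$N_z$, and are zero elsewhere. Let $F=\int_0^\infty f_z\,dz/z$.

If $f(A)=0$, then $F(A)=0$. Suppose $f(A)=y>0$. We have $f_z(A)=0$ for $z>y$,
and $f_z(A)\le\min\{y,Wz\}$ always, so $F(A)\le y(1+\ln W)$. For
$y/W\le z\le y/n$ we have $f_z(A)\ge y-nz$, so $F(A)\ge Dy$, where
$D=\ln W-\ln n-1$. The choice of $W$ ensures $D\ge3(\ln n+2)/\varepsilon$,
and $1+\ln W=D+\ln n+2$. Consequently
\begin{equation}\label{eq:window}
    f\le F/D\le(1+\varepsilon/3)f .
\end{equation}

To round, we add a strictly concave function of the cardinality, a device
also used in \cite{sslarge}. Let $L=6n^2/\varepsilon$ and
$$
   h_z(A)=\lceil Lf_z(A)/z\rceil+j(2n-j),\quad\mbox{ where }j=|A\cap N_z|.
$$
This function is integer valued and monotone, vanishes on the empty set, and
depends only on $A\cap N_z$. For distinct $a,b\in N_z\sm U$, the first term
contributes more than $-2$ to $h_z(a,b\mid U)$, and the second one
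contributes $2$. So $h_z$ is a polymatroid. When $j\ge1$ we have
$f_z(A)\ge z$, and $h_z(A)$ exceeds $Lf_z(A)/z$ by at most
$1+n^2\le L\varepsilon/3$. Therefore
\begin{equation}\label{eq:round}
    f_z/z\le h_z/L\le(1+\varepsilon/3)f_z/z .
\end{equation}
The singleton values of $h_z$ are at most
$8n^2W/\varepsilon\le n^{22/\varepsilon}$, because $8\le n^3$ and
$1/\varepsilon\le n^{1/\varepsilon}$. There are finitely many such integer
polymatroids, and $h_z=0$ for large $z$. Hence
$g=(DL)^{-1}\int_0^\infty h_z\,dz$ is a finite non-negative combination of
them. By (\ref{eq:window}) and (\ref{eq:round}), it approximates $f$ within
$(1+\varepsilon/3)^2\le1+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}\textup{(ii)}]
Take three pairwise independent vectors in a plane. Their $m$-fold tensor
products form a matroid on $[3]^m$, with rank function denoted by
$\operatorname{rk}$. Identify the type $(J_1,\dots,J_m)$ with the subset
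$J_1\times\cdots\times J_m$, which has rank $\prod_l\min\{|J_l|,2\}$. Members
of $\cB^m$ are bases of size $2^m$, and the ranks of the members of $\cA^m$
sum to $5^m$. Applying (\ref{eq:hit}) to one position at a time shows that
\begin{equation}\label{eq:hitm}
 \mbox{no subset of $[3]^m$ meets more members of $\cB^m$ than of $\cA^m$.}
\end{equation}

Let $r=\lceil\alpha\rceil$, and $m_l=5^lm$ for $0\le l\le r$. The ground set
is the disjoint union of the sets $N_l=[3]^{m_l}$, and
$$
   f(A)=\min\Big\{1,\ \sum_{l=0}^r2^{-m_l}\operatorname{rk}(A\cap N_l)\Big\}.
$$
Suppose $f\le g\le\alpha f$, where $g=\sum_ig_i$ and each $g_i$ has singleton
ratio at most $W$. Choose $B_l\in\cB^{m_l}$ uniformly at random, and write
$B_{<l}=B_0\cdots B_{l-1}$. Since $f(B_l)=1$ and $f\le1$,
\begin{equation}\label{eq:overlap}
  \sum_{l=1}^rg(B_{<l},B_l)=\sum_{l=0}^rg(B_l)-g(B_0\cdots B_r)
     \ge r+1-\alpha\ge1 .
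\end{equation}

Let $E_i$ be the set of elements on which $g_i$ is positive, and let $w_i$ be
its least value on these elements. Then $g_i(B_{<l},B_l)$ is at most
$Ww_i|B_{<l}|$, and it is zero unless $B_l$ meets $E_i$. On the other hand,
$g_i(A)\ge w_i$ whenever $A$ meets $E_i$. Thus (\ref{eq:hitm}) gives
$$
   \E g_i(B_{<l},B_l)\le W\,|B_{<l}|\,3^{-m_l}\sum_{A\in\cA^{m_l}}g_i(A).
$$
Sum over $i$ and use $g\le\alpha f$. As $|B_{<l}|\le2\cdot2^{m_{l-1}}$ and
$2(5/6)^5<0.81$,
$$
   \E g(B_{<l},B_l)\le\alpha W\,|B_{<l}|\,(5/6)^{m_l}\le2\alpha W\cdot0.81^m .
$$
Together with (\ref{eq:overlap}) this yields $W\ge0.81^{-m}/(2\alpha r)$.

The ground set has at most $(r+1)3^{5^rm}$ elements. Given a large $n$, take
the largest $m$ for which this number is at most $n$, and add elements of
value zero. For fixed $\alpha$ we have $m=\Omega(\log n)$, which proves the
claim.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

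We have shown that matroids do not generate the polymatroid cone even up to a
subpolynomial factor, and neither do monotone gross substitutes functions.
Together with the upper bound from \cite{devanur,ghim}, this shows that the
worst-case factor for sums of matroid rank functions is $n^{\Theta(1)}$.
Corollary \ref{cor:k} and Theorem \ref{thm:ratio} describe what a constant
factor approximation requires: integer singleton values of polynomial size
suffice, and polynomial singleton ratios are necessary.

The proof of Theorem \ref{thm:main} amplifies the discrepancy between $5$ and
$6$ by a tensor power. Amplifying a violated inequality by products is a
known method, see, e.g., \cite{bkl}. It does not apply directly here, because
merging the elements of a matroid into groups can produce any integer
polymatroid, so an inequality valid for matroids cannot be used on one factor
of a product. Lemma \ref{lemma:prune} avoids this by using the special
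property only once, on the whole product. After that the induction needs only
the polymatroid axioms and the counting fact (\ref{eq:hit}).

The exponent $1/50000$ has not been optimized, and we do not know the right
one. It would be interesting to decide whether it is the same for matroids
and for gross substitutes. Our two exponents for $\lambda_n(\alpha)$ are also
far apart, as the lower one decreases exponentially with $\alpha$. Finally,
these results do not decide the conjecture of \cite{csirmaz} on the exact
quantity $\lambda_n(1)$.

\begin{thebibliography}{99}

\bibitem{ausubel}
L.~M. Ausubel and P.~R. Milgrom.
Ascending auctions with package bidding.
\emph{Frontiers of Theoretical Economics}, 1(1), 2002.

\bibitem{balcan}
M.-F. Balcan and N.~J.~A. Harvey.
Submodular functions: learnability, structure, and optimization.
\emph{SIAM J. Comput.}, 47:703--754, 2018.

\bibitem{balkanski}
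E.~Balkanski and R.~Paes~Leme.
On the construction of substitutes.
\emph{Math. Oper. Res.}, 45, 2020.

\bibitem{bkl}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky.
Lexicographic products and the power of non-linear network coding.
In \emph{Proc. FOCS}, 2011.

\bibitem{ccpv}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a submodular set function subject to a matroid constraint.
In \emph{Proc. IPCO}, 2007.

\bibitem{sslarge}
L.~Csirmaz.
The size of a share must be large.
\emph{J. Cryptology}, 10:223--231, 1997.

\bibitem{csirmaz}
L.~Csirmaz.
On the supremum of singleton ratios in submodular functions.
arXiv:2604.23634, 2026.

\bibitem{devanur}
N.~R. Devanur, S.~Dughmi, R.~Schwartz, A.~Sharma, and M.~Singh.
On the approximation of submodular functions.
arXiv:1304.4948, 2013.

\bibitem{dff}
S.~Dobzinski, U.~Feige, and M.~Feldman.
Are gross substitutes a substitute for submodular valuations?
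In \emph{Proc. ACM EC}, 2021.

\bibitem{dry}
S.~Dughmi, T.~Roughgarden, and Q.~Yan.
From convex optimization to randomized mechanisms: toward optimal
combinatorial auctions.
In \emph{Proc. STOC}, pages 149--158, 2011.

\bibitem{edmonds}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and their Applications}, pages 69--87.
Gordon and Breach, 1970.

\bibitem{ghim}
M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni.
Approximating submodular functions everywhere.
In \emph{Proc. SODA}, pages 535--544, 2009.

\bibitem{karger}
D.~R. Karger.
Random sampling and greedy sparsification for matroid optimization problems.
\emph{Math. Programming}, 82:41--81, 1998.

\bibitem{kelso}
A.~S. Kelso and V.~P. Crawford.
Job matching, coalition formation, and gross substitutes.
\emph{Econometrica}, 50:1483--1504, 1982.

\bibitem{manyrays}
G.~Loho, A.~Padrol, and G.~Poullot.
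Many rays of the submodular cone.
arXiv:2510.03177, 2025.

\bibitem{montanari}
A.~Montanari.
Estimating random variables from random sparse observations.
\emph{European Trans. Telecommunications}, 19:385--403, 2008.

\bibitem{nguyen}
H.~Q. Nguyen.
Semimodular functions and combinatorial geometries.
\emph{Trans. Amer. Math. Soc.}, 238:355--383, 1978.

\bibitem{survey}
R.~Paes~Leme.
Gross substitutability: an algorithmic survey.
\emph{Games and Economic Behavior}, 106:294--316, 2017.

\bibitem{raghavendra}
P.~Raghavendra and N.~Tan.
Approximating CSPs with global cardinality constraints using SDP hierarchies.
In \emph{Proc. SODA}, 2012.

\end{thebibliography}

\end{document}
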